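\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\M}{\mathcal M}
\DeclareMathOperator{\diag}{diag}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Optimal Orderings and Overrelaxation for M-matrices\\
with a Given Sparsity Pattern}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the point Gauss--Seidel and SOR iterations for invertible M-matrices
with a prescribed sparsity pattern. Three properties of an ordering are shown to
be equivalent: it minimizes the Gauss--Seidel spectral radius for every such
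matrix; each directed cycle of the pattern contains exactly one arc that uses the
previous iterate; some $\omega>1$ makes SOR converge for every such matrix. If
they hold and the cycles have length at most $p$, then SOR converges for
$0<\omega<1+\eta_p$, where $\eta_p=\max\{\tan^2\frac{\pi}{2p},\frac{3}{8p}\}$.
No assumption on symmetry, on the Jacobi spectrum or on the distance from
singularity is needed. For large $p$ the constant $3/8$ cannot be raised beyond
$(3-\sqrt5)/2\approx0.382$. For $1\le\omega<1+\eta_p$ the ordering is still at
least as fast as any competitor whose spectral radius is at least
$(\omega-1)/\eta_p$. For row diagonally dominant Hessenberg matrices we give
admissible relaxation factors that do not depend on the bandwidth. We also
determine the patterns that have an ordering optimal for all symmetric
M-matrices.
\end{abstract}

\section{Introduction}

Linear systems with a nonsymmetric M-matrix come from Markov chains, from upwind
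discretizations of transport problems and from input--output models
\cite{BP}. In these applications the sparsity pattern is usually fixed by the
model, while the entries vary and may bring the matrix very close to a singular
one. To use successive overrelaxation (SOR) one has to choose an ordering of the
unknowns and a parameter $\omega$, and it is natural to ask when good choices can
be read from the pattern alone.

The classical answers rely on symmetry or on spectral information. For symmetric
positive definite matrices SOR converges for $0<\omega<2$. For symmetric
M-matrices with a bipartite graph, Varga \cite{VargaOrd} proved that the
consistent orderings of Young \cite{Young} are optimal. Consistently ordered
$p$-cyclic matrices allow $\omega<p/(p-1)$, provided that the $p$th power of the
Jacobi matrix has its eigenvalues in $[0,1)$ \cite{VargaCyc}; see \cite{NF,KPS}
for further results in the cyclic case. For a general invertible M-matrix the
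standard guarantee is Kahan's interval $0<\omega<2/(1+\mu)$, where $\mu$ is the
spectral radius of the Jacobi matrix \cite{Kahan,BP}. Its part beyond $\omega=1$
disappears as $\mu\to1$, which is just when acceleration is wanted.

Gemignani and Poloni \cite{GP} found an optimality result of a different kind.
On every invertible lower Hessenberg M-matrix, the backward sweep, or
anti-Gauss--Seidel method (AGS), is at least as fast as any other substitution
splitting. In particular
\begin{equation}\label{eq:GP}
\rho(P_{GS})\ge\rho(P_S)\ge\rho(P_{AGS}),
\end{equation}
where the middle term refers to the staircase splitting. Their theory does not
cover $\omega>1$. They observed in an experiment that the ranking of the three
methods persists there, and left the analysis of relaxation open.

In this paper we show that optimality and overrelaxation are governed by the same
condition. Call a splitting \emph{simple} if every directed cycle of the pattern
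contains exactly one arc for which the previous iterate is used. AGS on a lower
Hessenberg pattern is an example. Our main result (Theorem~\ref{thm:main}) is that,
over all invertible M-matrices with a given pattern,
\[
\text{optimal for Gauss--Seidel}\iff\text{simple}\iff
\text{SOR converges for a common }\omega>1 .
\]
If the cycles have length at most $p\ge2$, a simple splitting converges for
\begin{equation}\label{eq:eta}
0<\omega<1+\eta_p,\qquad
\eta_p=\max\Big\{\tan^2\frac{\pi}{2p},\ \frac{3}{8p}\Big\}.
\end{equation}
For a lower Hessenberg matrix with $b$ subdiagonals one has $p=b+1$. The range is
the classical $\omega<2$ for tridiagonal matrices, and $\omega<4/3$ for $b=2$. For
large $p$ the constant $3/8$ is within two percent of the best possible one for
simple splittings.

Three further results concern $\omega>1$. In the range \eqref{eq:eta} a simple
splitting remains optimal, unless the competing spectral radius is below
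$(\omega-1)/\eta_p$ (Theorem~\ref{thm:compSOR}). With this proviso the second
inequality of \eqref{eq:GP} extends to overrelaxation, whereas the first can fail
for every $\omega\in(1,2)$. For a row diagonally dominant lower Hessenberg
M-matrix of any bandwidth, row $k$ may be overrelaxed by any factor up to
$3/(2+|A_{k,k+1}|/A_{kk})$ (Theorem~\ref{thm:hess}). Finally, both convergence
theorems carry over to irreducible singular systems.

For $\omega=1$ we give necessary and sufficient conditions for one splitting to
dominate another, both for general and for symmetric M-matrices. Combined with
graph-theoretic theorems from \cite{BCS,Gerards}, they identify all patterns that
have an optimal ordering.

The difficulty for $\omega>1$ is that the iteration matrix is no longer
nonnegative, so that Perron--Frobenius theory does not locate its eigenvalues. We
use instead the expansion of a determinant over disjoint cycles. This is an
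independence polynomial, and our induction on ratios of minors follows the method
used for such polynomials in \cite{SS}. Invariant convex sets for the logarithms
of these ratios appear in \cite{BCSV}, and the tridiagonal case is close to the
parabola theorems for continued fractions \cite{Wall}. Counting the arcs that a
splitting delays along walks and cycles is also an established idea
\cite{Rose,Schneider,GP}.

\section{Preliminaries}

After scaling, we write $A=I-B$, where $B\ge0$ has zero diagonal. Then $A$ is an
invertible M-matrix if and only if $\rho(B)<1$, and in that case its principal
minors are positive. A \emph{pattern} is a digraph $G$ without loops on
$V=\{1,\dots,n\}$. We denote by $\M(G)$ the set of invertible M-matrices $I-B$
such that $B_{ij}=0$ whenever $(i,j)$ is not an arc. A \emph{cycle} $C$ is a
directed cycle without repeated vertices. Its length is $|C|$, and its
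\emph{weight} $w_C=w_C(B)$ is the product of the entries of $B$ along it.

A \emph{splitting} of $G$ is a set $F$ of arcs that meets every cycle. We write
$B=B_0+B_F$, where $B_F$ contains the entries indexed by $F$. Then $B_0$ is
nilpotent, and $I-B_0$ is a substitution matrix in the sense of \cite{GP}. An
ordering of $V$ gives the splitting made of the arcs $(i,j)$ with $j$ after $i$.
The \emph{index} $\iota_F(C)$ is the number of arcs of $C$ in $F$, and $F$ is
\emph{simple} if all its indices equal $1$. The SOR and Gauss--Seidel iteration
matrices are
\[
P_F(\omega)=(I-\omega B_0)^{-1}\big((1-\omega)I+\omega B_F\big),\qquad P_F=P_F(1).
\]
Throughout, $\eta=\omega-1$ and $x=x(z)=\omega/(1+\eta z)$. Since
$\det(I-\omega B_0)=1$,
\begin{equation}\label{eq:char}
\begin{aligned}
\det\big(I-zP_F(\omega)\big)&=\det\big((1+\eta z)I-\omega(B_0+zB_F)\big)\\
&=(1+\eta z)^n\det\big(I-x(B_0+zB_F)\big).
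\end{aligned}
\end{equation}
We use two standard facts on regular splittings \cite{BP,VargaBook}. For
$A\in\M(G)$ one has $\rho(P_F(\omega))<1$ when $0<\omega\le1$, and, for $z>0$,
\begin{equation}\label{eq:reg}
z\rho(P_F)<1\iff\rho(B_0+zB_F)<1 .
\end{equation}

Given numbers $a=(a_C)$ and a set $S\subseteq V$, let $Z_S(a)$ be the sum of
$\prod_{C\in\mathcal C}(-a_C)$ over all families $\mathcal C$ of vertex-disjoint
cycles in $S$, the empty family included. For $v\in S$,
\begin{equation}\label{eq:rec}
Z_S(a)=Z_{S-v}(a)-\sum_{C:\ v\in C\subseteq S}a_C\,Z_{S-C}(a).
\end{equation}
By the Leibniz formula, $Z_S(w)$ is the principal minor of $I-B$ on $S$. Likewise,
the last determinant in \eqref{eq:char} is $Z_V(a)$ with
$a_C=z^{\iota_F(C)}x^{|C|}w_C$.

A \emph{sector} is a convex cone
$K=\{se^{it}:s\ge0,\ -\alpha\le t\le\beta\}$ with $0\le\alpha,\beta\le\pi/2$. We
write $e^{-K}=\{e^{-\zeta}:\zeta\in K\}$. This set is closed under multiplication,
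and
\begin{equation}\label{eq:log}
\xi\in K\ \Longrightarrow\ (1+\xi)^{-1}\in e^{-K},
\end{equation}
because $\log(1+\xi)=\int_0^1(\xi+s|\xi|^2)\,|1+s\xi|^{-2}\,ds\in K$.

\begin{lemma}\label{lem:sector}
Let $I-B\in\M(G)$, let $K$ be a sector, and let $\kappa_C$ be complex numbers such
that $1-\kappa_Ce^{-K}\subseteq K$ for every cycle $C$. Then $Z_V(\kappa w)\ne0$,
where $\kappa w=(\kappa_Cw_C)$.
\end{lemma}

\begin{proof}
Put $Q_S=Z_S(\kappa w)/Z_S(w)$, so that $Q_\emptyset=1$. We prove by induction on
$|S|$ that $Q_S/Q_{S-v}\in1+K$ for all $v\in S$. This implies $Q_S\neq0$. Let
$t_C=w_CZ_{S-C}(w)/Z_S(w)\ge0$. Applying \eqref{eq:rec} to $w$ gives
$Z_{S-v}(w)/Z_S(w)=1+\sum t_C$. Applying it to $\kappa w$ then gives
\[
\frac{Q_S}{Q_{S-v}}=1+\sum_{C:\ v\in C\subseteq S}
t_C\Big(1-\kappa_C\frac{Q_{S-C}}{Q_{S-v}}\Big).
\]
Remove the vertices of $C-v$ one at a time. By induction and \eqref{eq:log}, we
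find $Q_{S-C}/Q_{S-v}\in e^{-K}$. Hence each term of the sum lies in $K$.
\end{proof}

The sector $K=[0,\infty)$ is suitable whenever all the $\kappa_C$ are real and at
most $1$. This gives a monotonicity principle of a known type (compare
\cite{ES,SS}).

\begin{corollary}\label{cor:mono}
Let $X,Y\ge0$ have pattern $G$, with $\rho(Y)<1$. Suppose that, for each
$S\subseteq V$, the total weight of the cycles with vertex set $S$ is no larger
for $X$ than for $Y$. Then $\rho(X)<1$.
\end{corollary}

\begin{proof}
The polynomial $Z_V$ depends only on these totals. For $s\in[0,1]$ we can
therefore write $\det(I-sX)=Z_V(\kappa w(Y))$ with $0\le\kappa_C\le1$. By
Lemma~\ref{lem:sector}, $X$ has no real eigenvalue $\ge1$, and the
Perron--Frobenius theorem concludes the proof.
\end{proof}

If $\alpha,\beta>0$, then $K$ is the set on which the two real linear forms
\[
\Lambda_1(\xi)=\Im(e^{i\alpha}\xi),\qquad \Lambda_2(\xi)=-\Im(e^{-i\beta}\xi)
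\]
are nonnegative. The next lemma bounds these forms on $\kappa e^{-K}$.

\begin{lemma}\label{lem:spiral}
Let $\kappa=Re^{i\varphi}$ with $R>0$ and $0<\varphi\le\pi$. Let
$0<\alpha,\beta\le\pi/2$ with $\alpha+\beta+\varphi\ge\pi$. Put
$m(t)=Re^{-(t-\varphi)\cot\alpha}$ for $t\ge\varphi$, and
$m(t)=Re^{-(\varphi-t)\cot\beta}$ for $t\le\varphi$. Then, for all
$W\in\kappa e^{-K}$,
\begin{align*}
\Lambda_1(W)&\le\max\{m(2\pi)\sin\alpha,\ m(\pi-\alpha-\beta)\sin\beta\},\\
\Lambda_2(W)&\le\max\{m(0)\sin\beta,\ m(\pi+\alpha+\beta)\sin\alpha\}.
\end{align*}
\end{lemma}

\begin{proof}
If $W=\kappa e^{-\zeta}$ and $t=\varphi-\Im\zeta$, then $W=|W|e^{it}$ with
$|W|\le m(t)$. So it suffices to maximize $f_1(t)=m(t)\sin(t+\alpha)$ and
$f_2(t)=m(t)\sin(\beta-t)$. Their derivatives are
\[
\begin{array}{lll}
t>\varphi:& f_1'=-m\sin t/\sin\alpha, & f_2'=m\sin(t-\alpha-\beta)/\sin\alpha,\\[2pt]
t<\varphi:& f_1'=m\sin(t+\alpha+\beta)/\sin\beta,\quad & f_2'=-m\sin t/\sin\beta .
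\end{array}
\]
Thus the local maxima of $f_1$ are at $\pi-\alpha-\beta-2\pi k$ and $2\pi+2\pi k$,
and those of $f_2$ are at $-2\pi k$ and $\pi+\alpha+\beta+2\pi k$, for
$k=0,1,\dots$. Since $m$ does not increase away from $\varphi$, the largest values
occur for $k=0$.
\end{proof}

\section{Comparing substitution splittings on an arbitrary pattern}

We begin with $\omega=1$. When $G$ is symmetric and $F$ comes from an ordering,
the \emph{imbalance} of a cycle is
$\varepsilon_F(C)=\big|2\iota_F(C)-|C|\big|$. Symmetric matrices are scaled
symmetrically, which changes the iteration matrices only by a similarity.

\begin{theorem}\label{thm:comp}
Let $F$ and $F'$ be splittings of $G$.
\begin{enumerate}
\item[(i)] The inequality $\rho(P_F)\le\rho(P_{F'})$ holds for all $A\in\M(G)$ if
and only if $\iota_F(C)\le\iota_{F'}(C)$ for every cycle $C$.
\item[(ii)] Let $G$ be symmetric and let $F,F'$ come from orderings. The
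inequality holds for all symmetric $A\in\M(G)$ if and only if
$\varepsilon_F(C)\le\varepsilon_{F'}(C)$ for every cycle $C$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $z\ge1$. In $B_0+zB_F$ the cycle $C$ has weight $z^{\iota_F(C)}w_C$. In case
(ii) every cycle of length $2$ has index $1$, while a longer cycle and its
reverse have total weight
\[
2w_Cz^{|C|/2}\cosh\big(\tfrac12\varepsilon_F(C)\log z\big).
\]
Under either condition, Corollary~\ref{cor:mono} and \eqref{eq:reg} show that
$z\rho(P_{F'})<1$ implies $z\rho(P_F)<1$. As $\rho(P_{F'})<1$, this proves
sufficiency.

For necessity in (i), let $B$ be supported on one cycle $C$, of weight
$w\in(0,1)$. Then $\rho(P_F)=w^{1/\iota_F(C)}$, which increases strictly with the
index. In (ii), give the value $1/4$ to the arcs of a cycle $C$ of length
$\ell\ge3$ and of its reverse, and $0$ to all others. On $C$, the matrix
$B_0+zB_F$ is diagonally similar to a circulant with the two entries
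$z^{\iota_F(C)/\ell}/4$ and $z^{1-\iota_F(C)/\ell}/4$. Its spectral radius is
\[
\tfrac12\sqrt z\,\cosh\big(\varepsilon_F(C)\log z/(2\ell)\big).
\]
This equals $1$ at $z=1/\rho(P_F)>1$, so $\rho(P_F)$ increases strictly with the
imbalance.
\end{proof}

On a lower Hessenberg pattern the cycles are $j\to j+1\to\dots\to k\to j$. Their
index is $1$ for AGS, $|C|-1$ for Gauss--Seidel, and between these values for the
staircase splitting. Hence (i) contains \eqref{eq:GP}.

We call $F$ \emph{optimal} if $\rho(P_F)\le\rho(P_{F'})$ for all splittings $F'$
and all $A\in\M(G)$. An ordering is \emph{optimal for symmetric matrices} if the
same holds for all competing orderings and all symmetric $A\in\M(G)$.

\begin{corollary}\label{cor:class}
\begin{enumerate}
\item[(i)] A splitting is optimal if and only if it is simple. The pattern $G$ has
an optimal ordering if and only if no two cycles pass through three common
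vertices in opposite cyclic orders.
\item[(ii)] An ordering of a symmetric pattern is optimal for symmetric matrices
if and only if all its imbalances are at most $1$. Such an ordering exists if and
only if the underlying graph contains no odd-$K_4$ and no odd-$K_3^2$ in the sense
of \cite{Gerards}.
\end{enumerate}
\end{corollary}

\begin{proof}
Any one cycle has index $1$ for some ordering, and imbalance at most $1$ for some
ordering. So the first statements of (i) and (ii) follow from
Theorem~\ref{thm:comp}.

By \cite[4.1 and 5.1]{BCS}, a digraph has a set of arcs meeting each cycle exactly
once if and only if it satisfies the condition on triples in (i). Given such a set
$F$, order the vertices so that $B_0$ is lower triangular. The splitting of this
ordering is contained in $F$, hence it is simple.

Gerards \cite{Gerards} proved that a graph has an orientation in which the numbers
of forward and backward edges on each circuit differ by at most $1$ if and only if
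it contains no odd-$K_4$ and no odd-$K_3^2$. Such an orientation is acyclic, so it
comes from an ordering.
\end{proof}

\begin{remark}
The condition in (i) can be tested in polynomial time \cite{BCS}. It holds for
chains on a rooted tree that move to a child or to any ancestor, and for plane
digraphs whose arcs all turn clockwise around one point. The class in (ii) is
larger than the bipartite class of \cite{VargaOrd}. For instance, if removing one
vertex leaves a red--black graph, it is optimal to take the red vertices, then
that vertex, then the black ones.
\end{remark}

\section{Overrelaxation of simple splittings}

\begin{theorem}\label{thm:main}
For a splitting $F$ of a pattern $G$ the following are equivalent:
\begin{enumerate}
\item[(a)] $F$ is optimal;
\item[(b)] $F$ is simple;
\item[(c)] there is an $\omega>1$ such that $\rho(P_F(\omega))<1$ for all
$A\in\M(G)$.
\end{enumerate}
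If they hold and all cycles have length at most $p$, where $p\ge2$, then
$\rho(P_F(\omega))<1$ for all $A\in\M(G)$ and all $0<\omega<1+\eta_p$.
\end{theorem}

The proof keeps the eigenvalues away from the unit circle. It uses the following
elementary inequality.

\begin{lemma}\label{lem:ineq}
Let $0<\theta<\pi$. Put $a=3/8$ if $\theta\le\pi/2$ and $a=2/5$ otherwise. With
$\varphi=\theta-a\sin\theta$ and $L=a(1-\cos\theta)$,
\[
H(\varphi):=\cos\varphi+L\,\frac{\sin\varphi}{\pi-\varphi}<e^{-L}.
\]
\end{lemma}

\begin{proof}
Let $\theta>\pi/2$ and $c=-\cos\theta\in(0,1)$. Then $\cos\varphi\le\frac25-c$ and
$L=\frac25(1+c)$. The inequality $3\sin\psi\le\psi(2+\cos\psi)$, with
$\psi=\pi-\varphi$, gives
\[
H(\varphi)\le\Big(1-\frac L3\Big)\cos\varphi+\frac{2L}3
\le\frac{9.2-9.8c+2c^2}{15}<\frac23\Big(1-\frac{2c}5\Big)\le e^{-L}.
\]

Let now $\theta\le\pi/2$ and $s=2\sin(\theta/2)$, so that $L=3s^2/16\le3/8$. From
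$\theta\ge s+s^3/24$ and $\sin\theta\le s-s^3/8$ we get
$\varphi\ge5s/8+17s^3/192$. Hence
\[
\varphi\ge\varphi_0:=\sqrt{\nu L},\qquad \nu=\tfrac{25}{12}+3L .
\]
For fixed $L$ and $t\in[\varphi_0,\pi/2]$ we have $H'(t)\le-\sin t+L/2<0$. So it
is enough to bound $H(\varphi_0)$. We use $\sin t\le t(1-t^2/\pi^2)$,
$\cos t\le1-t^2/2+t^4/24$ and $e^{-L}\ge1-L+L^2/2-L^3/6$. They give
\[
\frac{e^{-L}-H(\varphi_0)}{L}\ge\frac1{24}
+L\Big(2-\frac L6-\frac{\nu^2}{24}-\frac{\nu}{\pi^2}\Big)-\frac{\sqrt{\nu L}}{\pi}.
\]
For $L\le3/8$ the expression in parentheses is at least $1.6-1.14L$, and
$\sqrt\nu/\pi\le0.46+L/3$. With $y=\sqrt L\le0.62$, the right side is therefore at
least
\[
\tfrac1{24}-0.46y+y^2g(y),\qquad g(y)=1.6-y/3-1.14y^2 .
\]
If $y\le0.35$, then $g(y)>4/3$ and
$\frac1{24}+\frac43y^2\ge\frac{\sqrt2}{3}y>0.46y$. On $[0.35,0.62]$ the function
$yg(y)$ is concave and exceeds $0.46$ at both ends. In both cases the lower bound
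is positive.
\end{proof}

\begin{proposition}\label{prop:circle}
Let $F$ be simple, let all cycles have length at most $p$, and let $B\ge0$ have
pattern $G$ and $\rho(B)\le1$. If $0\le\eta<\eta_p$, then $P_F(\omega)$ has no
eigenvalue of modulus $1$ other than $1$.
\end{proposition}

\begin{proof}
Let $|z|=1$ and $z\ne1$. Since $\eta<1$, by \eqref{eq:char} we have to show that
$I-x(B_0+zB_F)$ is invertible.

\emph{Case 1: $\eta<\tan^2\frac{\pi}{2p}$.} Here we use a numerical range
argument, in the spirit of the eigenvalue bound of \cite{KS}. The determinant
factors over the strong components, so we may take $B$ irreducible with $n\ge2$.
Let $\mu=\rho(B)$, and let $l,v>0$ be left and right Perron vectors. The numbers
$l_iB_{ij}v_j$ form a circulation, whose flow through $i$ is $\mu l_iv_i$. Write
it as a combination of cycles with coefficients $c_C\ge0$.

Suppose that the vector $(v_i\xi_i)\neq0$ is in the kernel. Multiplying row $i$ by
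$l_i\bar\xi_i/x$ and summing, we obtain
\[
x^{-1}\sum_il_iv_i|\xi_i|^2=\sum_Cc_C\,\xi_C^*U_C\xi_C,\qquad
\mu\sum_il_iv_i|\xi_i|^2=\sum_Cc_C\|\xi_C\|^2 .
\]
Here $\xi_C$ is the restriction of $\xi$ to $C$, and $U_C$ is the cyclic shift on
$C$ with one entry replaced by $z$. The matrix $U_C$ is unitary, and its
eigenvalues are the $|C|$th roots of $z$. Write $z=-e^{is}$ with $|s|<\pi$. All
these roots have arguments in $[(s+\pi)/p,\ 2\pi+(s-\pi)/p]$. It follows that
\[
\Re(e^{-is/p}x^{-1})\le\mu\cos(\pi/p)\le\cos(\pi/p).
\]
With $q=1-1/p$, this reads
$\cos(s/p)-\cos(\pi/p)\le\eta\,(\cos qs-\cos q\pi)$. Equivalently,
\[
h(\sigma)h(\pi-\sigma)\le\eta,\qquad
h(\sigma)=\frac{\sin(\sigma/p)}{\sin q\sigma},\quad\sigma=\frac{\pi+s}2 .
\]
On $(0,\pi)$ we have
$(\log h)''=q^2/\sin^2q\sigma-p^{-2}/\sin^2(\sigma/p)\ge0$, because $t/\sin t$
increases. So $h(\sigma)h(\pi-\sigma)\ge h(\pi/2)^2=\tan^2\frac\pi{2p}$, a
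contradiction.

\emph{Case 2: $\tan^2\frac{\pi}{2p}\le\eta<\frac3{8p}$.} This forces $p\ge7$, hence
$\eta<1/16$. By conjugation we may take $z=e^{i\theta}$ with $0<\theta\le\pi$. For
$0<\tau<1$ the numbers $\tau w_C$ are the cycle weights of $B_0+\tau B_F$. They
are at most those of $\tau^{1/p}B$, so $\rho(B_0+\tau B_F)<1$ by
Corollary~\ref{cor:mono}. We apply Lemma~\ref{lem:sector} to this matrix, with
\[
\kappa_C=zx^{|C|}/\tau .
\]
It remains to find $\tau$ and a suitable sector. If $\theta=\pi$, then
$\kappa_C<0$ and $K=[0,\infty)$ will do.

Let $\theta<\pi$. Take $a,\varphi,L$ from Lemma~\ref{lem:ineq}, and put
\[
\kappa=ze^{a(1-z)}/\tau=Re^{i\varphi},\qquad R=e^L/\tau>1 .
\]
By that lemma, for $\tau$ close to $1$,
\begin{equation}\label{eq:star}
R\cos\varphi+R\log R\,\frac{\sin\varphi}{\pi-\varphi}\le1 .
\end{equation}
In the triangle with vertices $0,1,\kappa$, let $\alpha$ be the angle at $1$ and
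$\beta$ the angle at $\kappa$. Then $\alpha+\beta+\varphi=\pi$, $\beta\le\alpha$,
and
\[
\sin\alpha=R\sin\beta,\qquad
\cot\alpha=\frac{1-R\cos\varphi}{R\sin\varphi},\qquad
\cot\beta=\frac{R-\cos\varphi}{\sin\varphi}.
\]
Inequality \eqref{eq:star} says that $(\pi-\varphi)\cot\alpha\ge\log R$. In
particular $\alpha<\pi/2$. Also $\varphi\cot\beta\ge R-1\ge\log R$. In the notation
of Lemma~\ref{lem:spiral}, these facts give
\[
m(2\pi)\le1,\quad m(\pi-\alpha-\beta)=R,\quad m(0)\le1,\quad
m(\pi+\alpha+\beta)\le1/R .
\]
So $\Lambda_1\le\sin\alpha=\Lambda_1(1)$ and $\Lambda_2\le\sin\beta=\Lambda_2(1)$ on
$\kappa e^{-K}$, where $K$ is the sector with angles $\alpha,\beta$. That is,
$1-\kappa e^{-K}\subseteq K$.

We finish by showing that $\kappa_C\in\kappa e^{-K}$, which gives
$1-\kappa_Ce^{-K}\subseteq K$. First, $1-z\in K$, because its argument is
$-(\pi-\theta)/2$ and $\alpha\ge(\pi-\varphi)/2\ge(\pi-\theta)/2$. Next,
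\[
\log x=\int_0^\eta\frac{(1-z)\,ds}{(1+s)(1+sz)}=\gamma(1-z)-\gamma',\qquad
\gamma=\int_0^\eta\frac{ds}{|1+sz|^2},\quad\gamma'\ge0,
\]
since $(1-z)(1+s\bar z)=(1+s)(1-z)-s|1-z|^2$. If $\theta\le\pi/2$, then
$p\gamma\le p\eta\le3/8$. In any case $p\gamma\le p\eta/(1-\eta)\le2/5$. Thus
$|C|\gamma\le a$, and $\kappa_C=\kappa e^{-\zeta}$ with
\[
\zeta=(a-|C|\gamma)(1-z)+|C|\gamma'\in K .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The equivalence of (a) and (b) is in Corollary~\ref{cor:class}. Assume (b) and let
$A\in\M(G)$. For $1\le\omega<1+\eta_p$ the matrix $P_F(\omega)$ has no eigenvalue on
the unit circle, by Proposition~\ref{prop:circle} and the invertibility of $A$. Its
spectral radius is continuous in $\omega$ and is less than $1$ for
$0<\omega\le1$. This proves the last statement, and hence (c).

Suppose now that some cycle has length $\ell$ and index $k\ge2$. If $\omega\ge2$,
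then $|\det P_F(\omega)|=\eta^n\ge1$. If $1<\omega<2$, let $z$ run once around the
unit circle, starting from $1$. The argument of $z^kx^\ell$ goes continuously from
$0$ to $2\pi k$, so it equals $2\pi$ at some $z\neq1$. At that point $|x|>1$, and
so $w=1/(z^kx^\ell)$ lies in $(0,1)$. Let $B$ be supported on the cycle, with
weight $w$. Then $A\in\M(G)$, and $1/z$ is an eigenvalue of $P_F(\omega)$ by
\eqref{eq:char}. Thus (c) fails.
\end{proof}

\section{Comparing overrelaxed splittings}

A rescaling turns the convergence theorem into bounds on the rate.

\begin{theorem}\label{thm:compSOR}
Let $F$ be a simple splitting of a pattern $G$ whose cycles have length at most
$p$. Let $A\in\M(G)$ and $1\le\omega<1+\eta_p$.
\begin{enumerate}
\item[(i)] For every splitting $F'$ of $G$,
\[
\rho(P_F(\omega))\le\max\Big\{\rho(P_{F'}(\omega)),\ \frac{\omega-1}{\eta_p}\Big\}.
\]
\item[(ii)] If $(\omega-1)/\eta_p<\lambda<1$ and
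$(\lambda+\omega-1)^2>\omega^2\lambda\,\rho(P_F)$, then
$\rho(P_F(\omega))<\lambda$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $z_0\ge1$ satisfy $\eta z_0<\eta_p$, and put $x_0=x(z_0)$ and
$X=x_0(B_0+z_0B_F)$. We claim that
\begin{equation}\label{eq:scale}
\rho(X)<1\ \Longrightarrow\ \rho(P_F(\omega))<1/z_0 .
\end{equation}
Indeed, let $\omega'=1+\eta z_0$, so that $\omega'x_0=\omega$. By \eqref{eq:char},
$z_0P_F(\omega)$ has the same eigenvalues as the SOR matrix of $I-X$ with splitting
$F$ and parameter $\omega'$. Theorem~\ref{thm:main} applies to the latter.

(i) Let $r$ be the maximum on the right. If $r\ge1$, use Theorem~\ref{thm:main}.
Otherwise take any $z_0\ge1$ with $z_0r<1$. Write $B=B_0'+B_{F'}$ and
$Y(z)=x(z)(B_0'+zB_{F'})$. For $z\in[1,z_0]$ the matrix $Y(z)$ is nonnegative, and
by \eqref{eq:char} it does not have the eigenvalue $1$. Since $Y(1)=B$, continuity
gives $\rho(Y(z_0))<1$. The cycle weights of $X$ are at most those of $Y(z_0)$,
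because $F$ is simple. By Corollary~\ref{cor:mono} and \eqref{eq:scale},
$\rho(P_F(\omega))<1/z_0$. Now let $1/z_0$ decrease to $r$.

(ii) Take $z_0=1/\lambda$. Then $x_0\le1$, so the cycle weights of $X$ are at most
those of $B_0+z_0x_0^2B_F$. The hypothesis says that $z_0x_0^2\rho(P_F)<1$. Apply
\eqref{eq:reg}, Corollary~\ref{cor:mono} and \eqref{eq:scale}.
\end{proof}

\begin{remark}
The condition in (ii) is Young's eigenvalue relation written as an inequality. For
fixed $p$ and $\omega$ it yields
\[
1-\rho(P_F(\omega))\ge\Big(\frac{\omega}{2-\omega}-o(1)\Big)\big(1-\rho(P_F)\big)
\qquad\text{as }\rho(P_F)\to1,
\]
uniformly in $n$ and in the entries. So overrelaxation does accelerate the slow
cases. The gain guaranteed here is a constant factor.
\end{remark}

\section{Hessenberg matrices of arbitrary bandwidth}

Chains of M/G/1 or GI/M/1 type may have arbitrarily long jumps, and then $\eta_p$
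is small. Under diagonal dominance the bandwidth can be removed from the bound.
Let $B$ be lower Hessenberg and consider AGS, so that $B_0$ is the superdiagonal of
$B$. Put $u_k=B_{k,k+1}$ for $k<n$ and $u_n=0$. We allow one factor for each row,
$\Omega=\diag(\omega_1,\dots,\omega_n)$, and set
\[
P_{AGS}(\Omega)=(I-\Omega B_0)^{-1}(I-\Omega+\Omega B_F).
\]

\begin{theorem}\label{thm:hess}
Let $A=I-B$ be lower Hessenberg, where $B\ge0$ has row sums at most $1$. Suppose
that
\begin{equation}\label{eq:local}
1\le\omega_k\le\frac{3}{2+u_k},\qquad k=1,\dots,n .
\end{equation}
Then $P_{AGS}(\Omega)$ has no eigenvalue of modulus $1$ other than $1$. If $A$ is
invertible, then $\rho(P_{AGS}(\Omega))<1$.
\end{theorem}

\begin{proof}
The second statement follows from the first by moving $\Omega$ linearly from $I$.
For the first, let $z=e^{i\theta}$ with $0<\theta\le\pi$. Let $K$ be the sector with
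\[
\alpha=\beta=\max\{(\pi-\theta)/2,\ \pi/4\}.
\]
We claim that
\begin{equation}\label{eq:claim}
1-c+cz-z\Gamma\in K\setminus\{0\}\qquad\text{for }0\le c\le\tfrac13,\quad
\Gamma\in\operatorname{conv}\big(e^{-K}\cup\{0\}\big).
\end{equation}
Apply Lemma~\ref{lem:spiral} with $\kappa=z$, so that
$m(t)=e^{-|t-\theta|\cot\alpha}$. It suffices to check that
\begin{align}
\max\{m(2\pi),m(\pi-2\alpha)\}&\le1-c+c\,\sin(\alpha+\theta)/\sin\alpha,\label{eq:c1}\\
\max\{m(0),m(\pi+2\alpha)\}&<1-c+c\,\sin(\alpha-\theta)/\sin\alpha.\label{eq:c2}
\end{align}

Let $\theta\le\pi/2$ and $T=\tan(\theta/2)\in(0,1]$. Both sides of \eqref{eq:c1}
equal $1$. The left side of \eqref{eq:c2} is $e^{-\theta T}\le e^{-\pi T^2/2}$. The
right side is
\[
1-2c(1-\cos\theta)\ge\frac{1-T^2/3}{1+T^2}\ge e^{-(1+\log\frac32)T^2},
\]
and $1+\log\frac32<\pi/2$.

Let $\theta=\pi/2+s$ with $0\le s\le\pi/2$. Then $\alpha=\pi/4$, and the worst case
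is $c=1/3$. Inequality \eqref{eq:c1} becomes $3e^{-s}\le2+\cos s-\sin s$. For
$s\ge\log3$ this is clear. For $s\le\log3$, convexity gives
$3e^{-s}\le3-1.8s$, while the right side is at least $3-(1+2/\pi)s$. With
$y=|s-\pi/4|$, inequality \eqref{eq:c2} becomes
$e^{y-3\pi/4}<(2-\sqrt2\cos y)/3$. For $y\le1/2$ the left side is below $0.16$ and
the right side is above $0.19$. For $1/2\le y\le\pi/4$ the left side is below
$0.21$ and the right side is above $0.25$. This proves \eqref{eq:claim}.

Now put $\delta_k=1-1/\omega_k$, so that $0\le\delta_k\le(1-u_k)/3$. Then
\[
\det(I-zP_{AGS}(\Omega))=\det\Omega\cdot
\det\big(\diag(1-\delta_k+\delta_kz)-B_0-zB_F\big).
\]
The pivots of the last matrix, that is, the ratios of its consecutive leading
principal minors, satisfy
\[
d_k=1-\delta_k+\delta_kz-z\sum_{j<k}B_{kj}\prod_{i=j}^{k-1}\frac{u_i}{d_i}.
\]
We show by induction that $d_k\in u_k+K$ and $d_k\neq0$. If this holds for $i<k$,
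then $u_i/d_i\in e^{-K}\cup\{0\}$ by \eqref{eq:log}, and the same is true of
products of these ratios. If $u_k=1$, then $d_k=1$. Otherwise, since
$\sum_{j<k}B_{kj}\le1-u_k$,
\[
d_k=u_k+(1-u_k)(1-c+cz-z\Gamma),\qquad c=\frac{\delta_k}{1-u_k},
\]
with $c$ and $\Gamma$ as in \eqref{eq:claim}. This completes the induction, and the
determinant is nonzero.
\end{proof}

\begin{remark}
In particular, if all $u_k\le u$, the constant parameter $\omega=3/(2+u)$ is
admissible. Reversing the indices gives the statement for upper Hessenberg
matrices and the forward sweep. Transposing as well gives the statement for column
diagonally dominant lower Hessenberg matrices, with $u_1=0$ and
$u_k=|A_{k-1,k}|/A_{kk}$.
\end{remark}

\section{Singular systems}

For a singular system, the iteration converges for every consistent right-hand
side and every starting vector if $1$ is a simple eigenvalue of the iteration
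matrix and all other eigenvalues have modulus less than $1$ \cite{BP}.

\begin{theorem}\label{thm:sing}
Let $A=I-B$ be an irreducible singular M-matrix. Let $P$ be one of the following:
\begin{enumerate}
\item[(i)] $P_F(\omega)$, where $F$ is simple, all cycles have length at most $p$,
and $1\le\omega<1+\eta_p$;
\item[(ii)] $P_{AGS}(\Omega)$, where $B$ is lower Hessenberg with row sums at most
$1$ and \eqref{eq:local} holds.
\end{enumerate}
Then $1$ is a simple eigenvalue of $P$, and all other eigenvalues have modulus
less than $1$.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:main} or \ref{thm:hess} to $I-\tau B$ and let
$\tau\uparrow1$. This gives $\rho(P)\le1$. By Proposition~\ref{prop:circle} or
Theorem~\ref{thm:hess}, the only eigenvalue on the unit circle is $1$.

Write $P=I-M^{-1}A$ with $M=\Omega^{-1}-B_0$, where $\Omega=\omega I$ in case (i).
Let $l,v>0$ span the left and right kernels of $A$. The eigenvalue $1$ has
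geometric multiplicity one, with eigenvectors $l^TM$ and $v$. So it is simple if
$l^TMv\ne0$.

In case (i), decompose the circulation $l_iB_{ij}v_j$ as in
Proposition~\ref{prop:circle}. Then
\[
l^TMv=\sum_Cc_C\Big(\frac{|C|}{\omega}-|C|+1\Big).
\]
This is positive because $\omega<p/(p-1)$; note that
$\tan^2\frac\pi{2p}\le4/p^2\le1/(p-1)$. In case (ii) the matrix $B$ is stochastic
and we can take $v$ to be the vector of ones. Then
$l^TMv=\sum_kl_k(1/\omega_k-u_k)\ge\frac23\sum_kl_k(1-u_k)>0$.
\end{proof}

\section{Examples}

The following exact examples show how far the results can be improved.

\begin{example}[The constant $3/8$]\label{ex:const}
Let $(3-\sqrt5)/2<a<1$. We show that for all large $p$ there is an invertible
M-matrix with a simple splitting and with all cycles of length $p$, for which SOR
with $\omega=1+a/p$ does not converge.

Let $z=e^{i\theta}$ and $\kappa=ze^{a(1-z)}$. We have
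\[
\log\Re\kappa=\tfrac12\big(a-(1-a)^2\big)\theta^2+O(\theta^4).
\]
So we can fix a small $\theta>0$ with $\Re\kappa>1$ and $\Im\kappa>0$. As
$p\to\infty$, $\kappa_p:=zx^p\to\kappa$.

Take a cycle of length $p$ and weight $w$. At each of its vertices attach a new
cycle of length $p$ and weight $b=c/p<1$. Let $F$ contain one arc of each cycle.
Then $\det(I-B_0-\tau B_F)=(1-b\tau)^p-w\tau$. Hence $A$ is an invertible M-matrix
when $w<(1-b)^p$. By \eqref{eq:char}, $1/z$ is an eigenvalue of $P_F(\omega)$ when
$(1-b\kappa_p)^p=w\kappa_p$. Both conditions can be met if
\[
T_p(c)=\kappa_p\Big(\frac{1-c/p}{1-c\kappa_p/p}\Big)^p
\]
is real and greater than $1$. Now $T_p(c)\to\kappa e^{c(\kappa-1)}$, uniformly for
bounded $c\ge0$. The limit has modulus at least $|\kappa|>1$, and its argument
grows linearly in $c$. A suitable $c>0$ therefore exists for all large $p$.

These matrices are $p$-cyclic and consistently ordered. So Varga's range
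$\omega<p/(p-1)$ fails for M-matrices when its spectral hypothesis is dropped.
\end{example}

\begin{example}[Limits within the Hessenberg class]
Let $B$ be supported on the cycle $1\to2\to\dots\to n\to1$, with weight $w$, and
use AGS. The polynomial \eqref{eq:char} is $(1+\eta z)^n-w\omega^nz$. If
$\omega>n/(n-1)$ and $w=1$, it vanishes at $z=1$ with positive derivative. For
$w<1$ close to $1$ it then has a root in $(0,1)$. So the order $1/p$ in
\eqref{eq:eta} is also correct for Hessenberg patterns.

Next let $B_{k,k+1}=u\in(0,1)$ for $k<n$, and let $2/(1+u)<\omega<2$. On a short arc
of the unit circle around $-1$, the quantity $u|x|$ exceeds a constant greater than
$1$, and $\arg x$ is not constant. For large $n$, the function $zx^nu^{n-1}$ thus
takes a real value greater than $1$ on this arc. Choosing $B_{n1}$ to be its
reciprocal produces an eigenvalue of modulus $1$. Hence the constant parameter
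$3/(2+u)$ cannot be replaced by one larger than $2/(1+u)$.
\end{example}

\begin{example}[The first inequality of \eqref{eq:GP} fails for $\omega>1$]
Fix $\omega\in(1,2)$, and give the value $(2-\omega)/\omega=1/x(-1)$ to the arcs of
the cycle $1\to2\to3\to4\to1$. Its index is $k=3$ for Gauss--Seidel. It is $k=2$
for the staircase splitting that keeps the neighbors of the odd rows, which is the
one overrelaxed in \cite{GP}. The eigenvalues $1/z$ with $|z|\le1$ are given by
$z^k\big(x(z)/x(-1)\big)^4=1$. In the closed unit disc, $|x(z)|<x(-1)$ except at
$z=-1$. So there is no solution for $k=3$, while $z=-1$ is a solution for $k=2$.
Forward SOR converges, and staircase SOR does not.
\end{example}

\begin{example}[Block splittings]
A cycle of even length $\ell\ge4$ is bipartite, so its matrix can be written as a
$2\times2$ block matrix with identity diagonal blocks. This is a block Hessenberg
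matrix, and both block sweeps have index $\ell/2\ge2$. By Theorem~\ref{thm:main},
no $\omega>1$ works for all block Hessenberg M-matrices. The restriction to point
splittings in our overrelaxation results is therefore essential.
\end{example}

\section{Conclusions}

The orderings that are optimal for all invertible M-matrices with a given pattern
are those with one delayed arc on each cycle, and they are exactly the orderings
that can be overrelaxed uniformly over these matrices. For them SOR has a range of
convergence beyond $\omega=1$ that depends only on the longest cycle. In that range
the comparison theorem of \cite{GP} for AGS remains valid, up to the term
$(\omega-1)/\eta_p$.

Some constants are left open. We have not determined the exact range for any
$p\ge3$. For large $p$, the largest admissible value of $p(\omega-1)$ lies between
$0.375$ and $0.382$ for simple splittings, and it may be larger for Hessenberg
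patterns. It would also be useful to find conditions on the blocks under which
Theorem~\ref{thm:hess} has a block version.

\end{document}
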